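\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\FF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\begin{center}
{\Large\bf Rapid and finite-time stabilization of an\\[0.4ex]
Euler--Bernoulli beam by a time-varying proportional gain}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a uniform Euler--Bernoulli beam, clamped at one end and pinned at the other. At the pinned end the bending moment equals $-k(t)$ times the angular velocity, where the scalar gain $k(t)$ does not depend on the solution. We prove that such feedbacks approximate, in the weak operator topology, every linear control law that is bounded in the energy space on a finite time interval. Positive gains suffice exactly for the laws that never raise the energy above its initial value. As a consequence of the construction, every exponential decay rate is attained by a smooth positive periodic gain, with any period above a threshold $T_*\le3$. If the gain may change sign, all finite-energy solutions can be brought to rest in any prescribed time by one gain that is arbitrarily small and tends to zero.
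\end{abstract}

{\small\noindent{\bf Key words.} Euler--Bernoulli beam, static output feedback, time-varying damping, rapid stabilization, finite-time stabilization.}

\section{Introduction}

The object of this paper is the beam
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\quad 0<x<1,\ t>0,\\[1mm]
w(0,t)=w_x(0,t)=w(1,t)=0,\\[1mm]
w_{xx}(1,t)=u(t),\qquad y(t)=w_{xt}(1,t),
\end{array}\right.
\end{equation}
controlled through the bending moment $u$ and observed through the angular velocity $y$. For the feedback $u=-ky$ with a constant $k>0$, Zhou \cite{Zhou} obtained exponential stability and the eigenvalue asymptotics
\begin{equation}\label{zhou}
i(n+1/2)^2\pi^2-\frac2k+\mathcal O(n^{-1}).
\end{equation}
The cantilever had been treated in \cite{CKMWW,GY}. By \eqref{zhou}, large gains give slow decay. Small gains are limited too. For each $k\in[0,1]$ the characteristic function has a zero, so the spectral abscissa is bounded below on $[0,1]$ by Hurwitz's theorem and compactness. The decay rates available from constant gains are therefore bounded.

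\medskip
{\it Problem.} Keep the proportional feedback, but let $u(t)=-k(t)y(t)$, where the function $k$ is fixed in advance. Given any $\mu>0$, can $k$ be chosen so that, for some $C$, all solutions satisfy
\[
\int_0^1[w_t^2+w_{xx}^2](x,t)\,dx\le Ce^{-\mu t}\int_0^1[w_t^2+w_{xx}^2](x,0)\,dx\ ?
\]
Can this be done with $k>0$, so that the controller is only a damper? Can all solutions be brought to rest in finite time?
\medskip

We answer the three questions affirmatively. The last one requires a gain that is allowed to be negative. The answers come from a description of all weak limits of the closed-loop evolutions.

Arbitrary decay rates for beams and other conservative systems are known for feedbacks that use the whole state, or an observer for it \cite{Kom,SGK,HL}. The question of what a time-varying memoryless output feedback can do was posed for finite-dimensional systems by Brockett \cite{Bro}. See \cite{Leo,MA}, and see \cite{AW} for nullification with sampled outputs. The closest result for partial differential equations that we know is that of Ghisi, Gobbino and Haraux \cite{GGH}. They showed that a nonnegative coefficient $a(t)$ in $\ddot w+a(t)\dot w+\mathcal Aw=0$ can produce any decay rate. There the damping acts on the whole body and the modes decouple. In \eqref{beam} it has rank one, is unbounded, and couples all the modes. We know of no earlier result giving arbitrary rates or finite-time stabilization for a beam by static output feedback at one point.

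Our gains oscillate in resonance with a sparse set of very high modes. These modes then behave as the internal state of a dynamic controller, which we are free to design. Averaging of fast oscillations is a classical tool in Brockett's problem \cite{MA}. Transfer of energy to high modes is also the mechanism of enhanced dissipation; see for instance \cite{Row}, where superexponential decay is obtained for particular solutions of an advection--diffusion equation.

We work in the real Hilbert space
\[
\HH=V\times L^2(0,1),\qquad V=\{\phi\in H^2(0,1):\ \phi(0)=\phi'(0)=\phi(1)=0\},
\]
with $\|(\phi,\psi)\|^2=\int_0^1[|\phi''|^2+|\psi|^2]dx$. A {\it solution} of \eqref{beam} is a continuous $\HH$-valued function $z=(w,w_t)$, together with $u,y\in L^2_{\rm loc}$, such that
\begin{equation}\label{weak}
\frac d{dt}w_x(1,t)=y(t),\qquad
\frac d{dt}\int_0^1w_t\psi\,dx+\int_0^1w_{xx}\psi''dx=u(t)\psi'(1)\quad\forall\,\psi\in V.
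\end{equation}
A {\it gain} on a time interval is a real measurable function $k$ such that $k$ and $1/k$ are bounded on compact subintervals. We show below that for each gain and each $z(0)\in\HH$ there is exactly one solution with $u=-ky$. We write it as $z(t)=U_k(t)z(0)$.

These evolutions will be compared with a much larger class. A {\it linear control law} on $[0,T]$ is a weakly continuous family $Z(t)$ of bounded linear operators on $\HH$ such that $Z(0)=I$ and each trajectory $Z(t)z$ has the form $(w,w_t)$, with $w_{tt}+w_{xxxx}=0$ in the sense of distributions. Nothing is prescribed about the moment at $x=1$. It may come from a state feedback, from a dynamic controller, or from full knowledge of the initial state. The {\it overshoot} of $Z$ is $\sup_t\|Z(t)\|\in[1,\infty)$.

\section{Statement and proof of the main results}

The first result says that proportional feedback can imitate every linear control law.

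\begin{theorem}\label{main}
Let $Z$ be a linear control law on $[0,T]$ with overshoot $b$. There are gains $k_j$ on $[0,T]$ such that
\begin{enumerate}
\item[\rm(i)] $U_{k_j}(t)\to Z(t)$ in the weak operator topology for every $t\in[0,T]$;
\item[\rm(ii)] $\limsup_j\sup_t\|U_{k_j}(t)\|\le b$;
\item[\rm(iii)] $\|U_{k_j}(T)\|\to0$, provided that $Z(t)=0$ for all $t$ near $T$.
\end{enumerate}
The $k_j$ can be chosen as step functions with $\sup|k_j|\to0$. They can instead be chosen positive if and only if $b=1$, and then they can be taken to be restrictions of smooth positive $T$-periodic functions.
\end{theorem}

\noindent{\bf Proof.} We regard $y$ as the input and write the feedback as $y=-ru$ with $r=1/k$. There are seven steps.

\step1 We claim that for every bounded measurable real $r$, every $z(0)\in\HH$ and every $f\in L^2(0,T)$ there is exactly one solution with $y=-ru+f$. If $P_r(t)z(0)$ denotes the solution for $f=0$, then
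\begin{equation}\label{stab}
\sup_{t\le T}\|z(t)-P_r(t)z(0)\|\le C\|f\|_{L^2(0,T)},\qquad C=C(\|r\|_\infty,T).
\end{equation}

Let $\phi_n$, $n\ge1$, be the real $L^2$-normalized modes of the beam clamped at both ends: $\phi_n\in H_0^2(0,1)$ and $\phi_n''''=\omega_n^2\phi_n$. The numbers $\sqrt{\omega_n}$ are the positive roots of $\cos\tau\cosh\tau=1$, and $|\sqrt{\omega_n}-(n+\frac12)\pi|<0.02$. The multiplier $x\phi_n'$ gives $\phi_n''(1)^2=4\omega_n^2$. We fix the sign by $\phi_n''(1)=2\omega_n$. Put $\psi_0=x^2(x-1)$. The vectors
\[
e_0=(\psi_0/2,0),\qquad e_{\pm n}=2^{-1/2}(\phi_n/\omega_n,\pm i\phi_n)
\]
form an orthonormal basis of the complexification of $\HH$. Set $z_n=\langle z,e_n\rangle$ and
\[
\omega_0=0,\quad\omega_{-n}=-\omega_n,\quad\Sigma=\{\omega_n:n\in\mathbb Z\},\quad c_0=2,\quad c_n=\sqrt2\ \ (n\ne0).
\]
Let $A$ be the skew-adjoint operator with $Ae_n=i\omega_ne_n$. The points of $\Sigma$ are more than $22$ apart, and $|\omega_m-\omega_n|\ge4|m-n|(|m|+|n|)$. If $\omega_m$ is the point nearest to $\lambda\in\R$, then $|\lambda-\omega_n|\ge2|n-m|^2$. Consequently, for $\sigma\ge1$,
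\begin{equation}\label{sums}
\sum_n\frac1{\sigma+|\lambda-\omega_n|}\le\frac C{(\sigma+\dist(\lambda,\Sigma))^{1/2}},\qquad
d_m:=\sum_{n\ne m}\frac1{|\omega_m-\omega_n|}\le C\frac{\log(2+|m|)}{1+|m|}.
\end{equation}

Integration by parts gives $z_0=2w_x(1)$ and $\int w_{xx}\phi_n''=2\omega_nw_x(1)+\omega_n^2\int w\phi_n$. The $\phi_n$ are complete in $L^2$ and in $H^2_0$. Hence a weakly continuous function $z$ has the form $(w,w_t)$ with $w_{tt}+w_{xxxx}=0$ if and only if
\begin{equation}\label{modal}
z_n'=i\omega_nz_n+c_ny\qquad(n\in\mathbb Z)
\end{equation}
in the sense of distributions, where $y=z_0'/2$. Let $\mathcal D$ consist of the real finite combinations $\Psi$ of the $e_n$ with $\sum c_n\Psi_n=0$. It is dense in $\HH$ because $(c_n)\notin\ell^2$. Eliminating $y$, we see that \eqref{modal} is equivalent to
\begin{equation}\label{test}
\frac d{dt}\langle z,\Psi\rangle=-\langle z,A\Psi\rangle\qquad\forall\,\Psi\in\mathcal D.
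\end{equation}

We use two known facts about $I_t=\int_0^t|\sum a_ne^{i\omega_ns}|^2ds$ for real frequencies that are at least $\Delta$ apart. First, $\big|I_t-t\sum|a_n|^2\big|\le(2\pi/\Delta)\sum|a_n|^2$ \cite{MV}. Second, if in addition the gaps tend to infinity as $|n|\to\infty$, then for every $t>0$ we have $I_t\ge c(t)\sum|a_n|^2$ with $c(t)>0$ \cite{Har,KL}. Put $(\Gamma z)(s)=\sum c_nz_ne^{i\omega_ns}$, and define the self-adjoint operator $G(t)$ by $\langle G(t)z,z\rangle=\int_0^t|\Gamma z|^2ds$. Then
\begin{equation}\label{gram}
2(t-0.3)I\le G(t)\le4(t+0.3)I,\qquad G(t)\text{ is boundedly invertible for all }t>0.
\end{equation}

For $y\in L^2(0,T)$ the solution of \eqref{modal} is $z(t)=e^{tA}z(0)+\BB y(t)$, where
\[
(\BB y)_n(t)=c_n\int_0^te^{i\omega_n(t-s)}y(s)\,ds.
\]
By \eqref{gram} and duality, $\BB$ is bounded from $L^2(0,T)$ to $C([0,T];\HH)$. By Plancherel's theorem and \eqref{sums}, the series $\FF y=\sum c_n(\BB y)_n$ converges in $L^2(e^{-2\sigma t}dt)$, and $\FF$ has norm at most $C\sigma^{-1/2}$ in that space.

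Since $V=H_0^2\oplus\R\psi_0$, the moment $u$ is determined by taking $\psi=\psi_0$ in \eqref{weak}. We have $\int\phi_n\psi_0=-2/\omega_n$, so that
\[
\int_0^1w_t\psi_0\,dx=\sum_{n\ne0}\frac{c_nz_n}{i\omega_n},\qquad\int_0^1w_{xx}\psi_0''\,dx=c_0z_0.
\]
When the symmetric partial sums are differentiated, the terms containing $y$ cancel. Thus the solutions of \eqref{beam} are precisely
\begin{equation}\label{io}
z(t)=e^{tA}z(0)+\BB y(t),\qquad u=\sum c_nz_n=\Gamma z(0)+\FF y.
\end{equation}
The condition $y=-ru+f$ reads $(I+r\FF)y=f-r\Gamma z(0)$. For large $\sigma$ it is solved by a Neumann series, and the claim follows.

We record three consequences. By \eqref{stab}, if $r_j\to r$ boundedly and almost everywhere, then $P_{r_j}(t)z\to P_r(t)z$ uniformly in $t$. Reversing time shows that $P_r(t)$ is invertible. Finally, \eqref{modal} and \eqref{io} give
\begin{equation}\label{energy}
\|z(t)\|^2=\|z(0)\|^2+2\int_0^tuy\,ds,
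\end{equation}
so $P_r(t)$ is a contraction if $r\ge0$.

\step2 We claim that every solution on a compact interval $\mathcal I$ of length at most $1$ satisfies
\begin{equation}\label{hidden}
\int_{\mathcal I}u^2dt\le C|\mathcal I|^{1/2}\sup_{\mathcal I}\|z\|^2,
\end{equation}
and that for each $m\ge0$ there is $B=B(m,T)\ge1$ with
\begin{equation}\label{onesided}
\sup_{t\le T}\|P_r(t)\|\le B\qquad\text{for all bounded }r\ge-m.
\end{equation}
It will be essential that $B$ does not depend on an upper bound for $r$.

Write $|\mathcal I|=\ell^2$. Extend the solution to $\R$ by taking $y=0$ outside $\mathcal I$, which does not change $\sup\|z\|$. The function $h=w_t+iw_{xx}$ has $\|h\|_{L^2}=\|z\|$. For $\psi\in V$ we have $\int w_{xx}\psi=\int w\psi''$, and so
\[
\frac d{dt}\int_0^1h\psi\,dx=i\int_0^1h\psi''dx+u\psi'(1).
\]
Let $\chi(t)$ be a real piecewise linear cutoff with compact support, equal to $1$ on $\mathcal I$, with $\|\chi\|_{L^2}\le2\ell$ and $\|\chi'\|_{L^2}\le2/\ell$. Multiply by $\chi$, take the Fourier transform in $t$ with kernel $e^{-i\lambda t}$, and evaluate at $\lambda=-s^2$. This gives
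\[
\psi'(1)\,\widehat{\chi u}=-i\int_0^1\widehat{\chi h}\,(\psi''+s^2\psi)\,dx-\int_0^1\widehat{\chi'h}\,\psi\,dx.
\]
Choose $\psi(x)=\ell^{-2}(x-1+\ell)_+^2\,s^{-1}\sin(s(x-1))$. Then $\psi\in V$, $\psi'(1)=1$, $\|\psi\|_{L^2}\le\ell^{3/2}$ and $\|\psi''+s^2\psi\|_{L^2}\le6\ell^{-1/2}$. Since $u$ is real, $|\widehat{\chi u}|$ is even, so negative frequencies suffice. Plancherel's theorem yields $\|\chi u\|_{L^2}\le C\ell^{1/2}\sup\|z\|$, which is \eqref{hidden}.

If $y=-ru$ with $r\ge-m$, then $uy\le mu^2$. By \eqref{energy} and \eqref{hidden}, $\|z\|^2$ at most doubles on any interval with $4mC|\mathcal I|^{1/2}\le1$. Iteration gives \eqref{onesided}.

\step3 We claim that there are numbers $\varepsilon_N\to0$ with the following property. Let $a\in C^1[0,T]$ and $a_1(t)=\int_0^ta$. If $N\ge1$ and $z_n=0$ for $|n|<N$, then
\begin{equation}\label{res}
\sup_t\|\BB(a\Gamma z)(t)-2a_1(t)e^{tA}z\|+\|\FF(a\Gamma z)-2a_1\Gamma z\|_{L^2}\le C_a\varepsilon_N\|z\|.
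\end{equation}
Moreover, for $\lambda\in\R$,
\begin{equation}\label{nonres}
\sup_t\|\BB(ae^{i\lambda\cdot})(t)\|+\|\FF(ae^{i\lambda\cdot})\|_{C[0,T]}\le C_a(1+\dist(\lambda,\Sigma))^{-1/2}.
\end{equation}

Indeed,
\[
(\BB(a\Gamma z))_n(t)=c_ne^{i\omega_nt}\sum_mc_mz_m\int_0^ta(s)e^{i(\omega_m-\omega_n)s}ds.
\]
The term $m=n$ equals $2a_1(t)e^{i\omega_nt}z_n$. After one integration by parts, the absolute values of the other terms, summed over both $m$ and $n$, total at most $C_a\sum d_m|z_m|$. This gives \eqref{res} with $\varepsilon_N^2=\sum_{|m|\ge N}d_m^2$. In the same way $|(\BB(ae^{i\lambda\cdot}))_n(t)|\le C_a(1+|\lambda-\omega_n|)^{-1}$, and \eqref{sums} gives \eqref{nonres}.

For a constant $\rho>0$, apply \eqref{res} with $a=-\rho e^{-2\rho t}$, so that $1+2a_1=e^{-2\rho t}$. The solution with initial state $z$ and input $y=a\Gamma z$ is within $C\varepsilon_N\|z\|$ of $e^{-2\rho t}e^{tA}z$, and it has $\|y+\rho u\|_{L^2}\le C\varepsilon_N\|z\|$. Using \eqref{stab} and letting $N\to\infty$, we obtain the operator counterpart of \eqref{zhou}:
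\begin{equation}\label{ess}
P_\rho(t)-e^{-2\rho t}e^{tA}\quad\text{is compact}.
\end{equation}

\step4 We construct random high-frequency signals and determine the response of the beam to nonlinear functions of them.

Choose $1\le n_1<n_2<\cdots$ so that the numbers $\lambda_l=\omega_{n_l}$ satisfy
\[
\dist(\lambda_{l+1},\Sigma\setminus\{\lambda_{l+1}\})\ge4\lambda_l.
\]
In particular $\lambda_{l+1}\ge4\lambda_l$. If $p\ge2$ and $l_1>\dots>l_p>L$, then the modulus of $\pm\lambda_{l_2}\pm\dots\pm\lambda_{l_p}$ lies between $\frac23\lambda_{l_2}$ and $\frac43\lambda_{l_2}$. Hence
\begin{equation}\label{lac}
\dist(\pm\lambda_{l_1}\pm\dots\pm\lambda_{l_p},\Sigma)\ge\lambda_L.
\end{equation}
Fix $d\ge1$. Let $\theta_{jl}$ be independent standard complex Gaussian variables, with $\EE|\theta_{jl}|^2=1$. For $1\le j\le d$ and $\zeta\in\R^d$ set
\[
\Phi_j=\frac1{2\sqrt L}\sum_{l=L+1}^{2L}\big(\theta_{jl}e_{n_l}+\overline{\theta_{jl}}\,e_{-n_l}\big)\in\HH,\qquad g_j=\Gamma\Phi_j,\qquad J\zeta=\sum_j\zeta_j\Phi_j.
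\]
By the law of large numbers, $J^*J\to\frac12I$ in probability as $L\to\infty$. The $g_j$ are independent real centered Gaussian processes with
\[
\EE\,g_j(t)g_j(s)=\int e^{i\lambda(t-s)}d\nu_L(\lambda),
\]
where $\nu_L$ is the uniform probability measure on $\{\pm\lambda_l:L<l\le2L\}$. In particular, for each $t$ the law of $g(t)=(g_1(t),\dots,g_d(t))^\top$ is the standard Gaussian measure $\gamma$ on $\R^d$.

For $F\in L^2((0,T)\times\R^d;dt\,d\gamma)$ put
\[
f(t)=F(t,g(t)),\qquad f_0(t)=\int F(t,v)\,d\gamma(v),\qquad\zeta(t)=2\int_0^t\!\!\int F(s,v)\,v\,d\gamma(v)\,ds.
\]
We claim that, as $L\to\infty$,
\begin{equation}\label{avg}
\EE\Big[\sup_t\|\BB f(t)-\BB f_0(t)-e^{tA}J\zeta(t)\|^2+\|\FF f-\FF f_0-g^\top\zeta\|_{L^2}^2\Big]\longrightarrow0.
\end{equation}

The expressions inside the norms are linear in $F$, and the expectation is at most $C\|F\|^2$ with $C$ independent of $L$. By density it suffices to treat $F=a(t)H(v)$, where $a\in C^1$ and $H$ is a normalized product of Hermite polynomials of total degree $p$. For $p=0$ both expressions vanish. For $p=1$ we have $f=a\Gamma\Phi_j$, and \eqref{res} applies.

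Let $p\ge2$. Then $f_0=0$ and $\zeta=0$. By Mehler's formula,
\[
\EE\,H(g(t))H(g(s))=\big(\EE\,g_1(t)g_1(s)\big)^p=\int e^{i\lambda(t-s)}d\nu_L^{*p}(\lambda).
\]
Hence $\EE\|\mathcal Tf\|^2=\int\|\mathcal T(ae^{i\lambda\cdot})\|^2d\nu_L^{*p}(\lambda)$ for every bounded linear map $\mathcal T$ from $L^2(0,T)$ to a Hilbert space. Among $p$ indices drawn independently from $\{L+1,\dots,2L\}$, a repetition occurs with probability at most $p^2/L$. Thus \eqref{nonres} and \eqref{lac} give
\[
\EE\|\FF f\|_{L^2}^2+\sup_t\EE\|\BB f(t)\|^2\le C_a(p^2/L+1/\lambda_L)\longrightarrow0.
\]
To move the supremum inside the expectation, divide $[0,T]$ into intervals $\mathcal I_i$ of length $\tau$ with left endpoints $t_i$. Then
\[
\sup_t\|\BB f(t)\|\le\max_i\|\BB f(t_i)\|+C\max_i\|f\|_{L^2(\mathcal I_i)},
\]
and $\EE\max_i\|f\|^4_{L^2(\mathcal I_i)}\le\tau\int_0^T\EE f^4dt\le C\tau$ uniformly in $L$. Letting first $L\to\infty$ and then $\tau\to0$ proves \eqref{avg}.

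\step5 We regularize $Z$ and fix the parameters. Let $0<\delta<\min(1,T)/10$. In the case of (iii), we also require $Z(t)=0$ for $t\ge T-5\delta$. Define
\[
\widetilde Z(t)=\begin{cases}
e^{tA},&t\le0,\\
e^{tA}(I-\delta G(t)),&0\le t\le2\delta,\\
Z(t-2\delta)\widetilde Z(2\delta),&2\delta\le t\le T.
\end{cases}
\]
The middle piece comes from the input $y=-\delta\Gamma z(0)$, so all trajectories of $\widetilde Z$ satisfy \eqref{test}. By \eqref{gram}, $\|\widetilde Z(t)\|$ is nonincreasing and less than $1$ on $(0,2\delta]$. Take $0\le\varphi\in C_c^\infty(0,\delta/2)$ with integral $1$, and define, as a weak integral,
\[
Z_\delta(t)=\int\varphi(s)\widetilde Z(t-s)e^{sA}ds,\qquad0\le t\le T.
\]
This is a linear control law with overshoot at most $b$. For some $\alpha=\alpha(\delta)>0$,
\begin{equation}\label{margin}
\|Z_\delta(t)\|\le1\ \text{ on }[0,\delta],\qquad\|Z_\delta(t)\|^2\le1-\alpha\ \text{ on }[\delta,2\delta].
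\end{equation}
In the case of (iii), $Z_\delta(t)=0$ for $t\ge T-2\delta$. The weak continuity of $Z$ shows that, for fixed $t>0$ and as $\delta\to0$,
\begin{equation}\label{wk}
Z_\delta(t-\delta)z^\delta\rightharpoonup Z(t)z\qquad\text{whenever }\|z^\delta-z\|\to0.
\end{equation}
If $\xi\in\HH$ is a finite combination of the $e_n$, then $Z_\delta(t)\xi=\int\varphi(t-s)\widetilde Z(s)e^{(t-s)A}\xi\,ds$ is smooth in $t$. It is therefore a solution with smooth input $y$. Its moment $u$ is continuous by \eqref{io} and \eqref{nonres}.

Put $\beta=0$ if $b=1$, and $\beta=b^2/(\alpha\delta)$ if $b>1$. Then put
\[
m=\beta+1/\delta,\qquad B=B(m,T),\qquad\eta=(\delta/B)^2.
\]
Choose $\rho\ge m$ with $e^{-2\rho\delta}<\delta/B$. Let $E\subset\HH$ consist of the real combinations of the $e_n$ with $|n|\le N$, and let $\Pi_E$ be the orthogonal projection onto $E$. By \eqref{ess} we can take $N\ge1/\delta$ so large that
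\begin{equation}\label{tail}
\|(I-\Pi_E)P_\rho(\delta)\|\le\delta/B.
\end{equation}
Finally, let $q$ be the piecewise linear function on $[0,T-\delta]$ with nodes
\[
q(0)=1+4\eta,\quad q(\delta)=1+3\eta,\quad q(2\delta)=b^2+2\eta,\quad q(T-2\delta)=b^2+\eta,
\]
and with $q(T-\delta)=\eta/2$ in the case of (iii), and $q(T-\delta)=b^2+\eta/2$ otherwise. For some $c>0$,
\begin{equation}\label{q}
q-\|Z_\delta\|^2\ge\eta/2,\qquad2\beta\big(q-\|Z_\delta\|^2\big)-q'/2\ge c.
\end{equation}
Indeed, all slopes of $q$ are negative, except possibly on $[\delta,2\delta]$ when $b>1$. On that interval $q'\le b^2/\delta$, while $2\beta(q-\|Z_\delta\|^2)\ge2b^2/\delta$ by \eqref{margin}.

\step6 We claim that there is a bounded function $r\ge-\beta$ on $[0,T-\delta]$ such that, for all $t$ in this interval and all unit vectors $\xi\in E$,
\begin{equation}\label{goal}
\|P_r(t)\xi\|<\sqrt{q(t)}+3\delta,\qquad\|\Pi_E(P_r(t)-Z_\delta(t))\xi\|<3\delta.
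\end{equation}
The idea is to keep the surplus energy $q(t)-\|Z_\delta(t)\xi\|^2$ in the high modes of Step 4.

Identify $E$ isometrically with $\R^d$. The solution $Z_\delta(t)\xi$ has input $Y(t)\xi$ and moment $M(t)\xi$, where $Y$ and $M$ are continuous row vectors. Define the symmetric matrix $Q(t)$ by $\xi^\top Q(t)\xi=\|Z_\delta(t)\xi\|^2$. By \eqref{energy}, $Q'=M^\top Y+Y^\top M$. Let the $d\times d$ matrix $\Lambda(t)$ solve
\begin{equation}\label{ode}
\Lambda^\top\Lambda'=q'I-2M^\top Y,\qquad\Lambda(0)=\sqrt{8\eta}\,I.
\end{equation}
As long as $\Lambda$ is invertible, adding \eqref{ode} to its transpose and integrating gives
\begin{equation}\label{store}
Q+\tfrac12\Lambda^\top\Lambda=qI.
\end{equation}
By \eqref{q}, both $\Lambda$ and $\Lambda^{-1}$ stay bounded, so $\Lambda$ exists on all of $[0,T-\delta]$. Introduce the $(d+1)\times d$ matrices
\[
X=\begin{pmatrix}M\\ \Lambda\end{pmatrix},\qquad K=\beta X-\begin{pmatrix}Y\\ \Lambda'/2\end{pmatrix}.
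\]
By \eqref{ode}, the matrix $D=X^\top K$ equals $\beta X^\top X-\frac12q'I$. It is symmetric, and $D\ge cI$ by \eqref{q} and \eqref{store}. Let $\Pi$ be the orthogonal projection of $\R^{d+1}$ onto $(\operatorname{ran}X)^\perp$, and set
\[
S=KD^{-1}K^\top+\Pi,\qquad\text{so that}\qquad SX=K.
\]
The matrix $S$ is positive definite: a vector in its kernel has the form $X\xi$ with $K^\top X\xi=D\xi=0$. On each of the four closed intervals on which $q$ is linear, $S$ is continuous. Thus $S(t)$ ranges in a compact set of positive definite matrices.

Next we represent $S$ as a matrix of moments. Write
\[
S=s\begin{pmatrix}1&a^\top\\ a&\Xi+aa^\top\end{pmatrix},\qquad s>0,\quad a\in\R^d,\quad\Xi>0.
\]
The uniform probability measure on the ellipsoid $\{a+\sqrt{d+2}\,\Xi^{1/2}v:|v|\le1\}$ has mean $a$ and covariance $\Xi$. Define $R(t,\cdot)+\beta$ to be $s$ times its density with respect to $\gamma$. Then $R$ is a bounded Borel function, $R\ge-\beta$, and
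\[
\int R(t,v)\begin{pmatrix}1\\ v\end{pmatrix}(1,v^\top)\,d\gamma(v)=S(t)-\beta I.
\]

With $g$ from Step 4, put $r(t)=R(t,g(t))$. This function has a deterministic bound that is independent of $L$. For $\xi\in E$ let $F(t,v)=-R(t,v)(1,v^\top)X(t)\xi$. Then
\[
\int F(t,v)\begin{pmatrix}1\\ v\end{pmatrix}d\gamma(v)=(\beta X-K)\xi=\begin{pmatrix}Y\xi\\ \Lambda'\xi/2\end{pmatrix}.
\]
In the notation of Step 4, this says that $f_0=Y\xi$ and $\zeta=(\Lambda-\Lambda(0))\xi$. Consider the solution with initial state $\xi+J\Lambda(0)\xi$ and input $y(t)=F(t,g(t))$. By \eqref{io} and \eqref{avg},
\[
z(t)=Z_\delta(t)\xi+e^{tA}J\Lambda(t)\xi+o(1),\qquad u=(1,g^\top)X\xi+o(1).
\]
Here $o(1)$ tends to zero in probability as $L\to\infty$, uniformly in $t$ in the first formula and in $L^2$ in the second. The second formula gives $y=-ru+o(1)$. Hence, by \eqref{stab},
\begin{equation}\label{approx}
P_r(t)\big(\xi+J\Lambda(0)\xi\big)=Z_\delta(t)\xi+e^{tA}J\Lambda(t)\xi+o(1).
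\end{equation}
By linearity this is uniform over the unit vectors $\xi\in E$.

The first term on the right ranges in a fixed compact set, and the second involves only modes with $|n|>n_L$. The two are therefore asymptotically orthogonal, and $\Pi_E$ annihilates the second for large $L$. Since $J^*J\to\frac12I$, \eqref{store} shows that the norm of the right side tends to $\sqrt{q(t)}$, uniformly. On the left side, \eqref{onesided} gives
\[
\|P_r(t)J\Lambda(0)\xi\|\le B\sqrt{8\eta}\,\|J\|=2\delta+o(1).
\]
So \eqref{goal} holds with probability tending to $1$. We fix a value of $L$ and a sample for which it holds.

\step7 We claim that $r$ can be modified to give gains of the required kinds. The inequalities \eqref{goal} are strict and concern a compact set of pairs $(t,\xi)$. They persist under any change of $r$ that changes $P_r(t)|_E$ sufficiently little, uniformly in $t$.

If $b=1$, then $r\ge0$. Approximate $r$ boundedly and almost everywhere by smooth positive functions that equal $\rho$ near both ends of $[0,T-\delta]$. By Step 1, one of them satisfies \eqref{goal}.

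To obtain small gains, for any $b$, define $\widetilde R(t,v)$ for $v\in\R$ as follows. Where $r(t)\ge m$, put $\widetilde R=r(t)$. Where $-m<r(t)<m$, put $\widetilde R=m$ for $|v|<v(t)$ and $\widetilde R=-m$ otherwise, with the threshold $v(t)$ chosen so that $\int\widetilde R\,d\gamma=r(t)$. Let $\widetilde r(t)=\widetilde R(t,g(t))$, where $g$ is a new process from Step 4 with $d=1$. For a solution $P_r(t)\xi$ with moment $u$, apply \eqref{avg} to $F=-\widetilde R(t,v)u(t)$. Then $f_0=-ru$, and $\zeta=0$ because $F$ is even in $v$. As in Step 6, \eqref{stab} gives $P_{\widetilde r}(t)\xi\to P_r(t)\xi$ in probability, uniformly in $t$. Thus some sample $\widetilde r$ satisfies \eqref{goal}. Its values lie in a compact subset of $\{-m\}\cup[m,\infty)$. Approximating it almost everywhere, we obtain a step function with values in the same set that satisfies \eqref{goal}.

In either case call the new function $r$, and note that $r\ge-m$. Define
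\[
k(t)=1/\rho\quad(0\le t<\delta),\qquad k(t)=1/r(t-\delta)\quad(\delta\le t\le T).
\]
In the first case $k$ extends to a smooth positive $T$-periodic function. In the second case it is a step function with $|k|\le1/m\le\delta$. On $[0,\delta]$, $U_k(t)$ is a contraction. For $t\ge\delta$, \eqref{onesided} and \eqref{tail} give
\[
\|U_k(t)-P_r(t-\delta)\Pi_EP_\rho(\delta)\|\le\delta.
\]
Together with \eqref{goal}, this yields
\begin{equation}\label{final}
\|U_k(t)\|\le\sqrt{q(t-\delta)}+4\delta,\qquad
\big\|\Pi_E\big(U_k(t)-Z_\delta(t-\delta)\Pi_EP_\rho(\delta)\big)\big\|\le4\delta.
\end{equation}
Hence $\|U_k(t)\|\le b+6\delta$ for all $t$, and $\|U_k(T)\|\le5\delta$ in the case of (iii).

Now let $\delta\to0$ along a sequence. This proves (ii) and (iii). Since $P_\rho$ is contractive, \eqref{test} gives $\|P_\rho(\delta)\Psi-\Psi\|^2\le2\delta\|\Psi\|\|A\Psi\|$ for $\Psi\in\mathcal D$. Therefore $P_\rho(\delta)\to I$ strongly. Also $\Pi_E\to I$ strongly, so (i) follows from \eqref{wk} and \eqref{final}. Lastly, positive gains give contractions, and weak limits of contractions are contractions. Thus (i) can hold with positive gains only if $b=1$. \hfill$\Box$

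\begin{remark}\label{compact}
By \eqref{test} and the Arzel\`a--Ascoli theorem, a sequence of linear control laws with overshoot at most $b$ has a subsequence that converges weakly, for each $t$, to a linear control law with overshoot at most $b$. So the linear control laws are exactly the weak limits of uniformly bounded sequences $U_{k_j}$.
\end{remark}

We turn to the first two questions of the Problem. Let $T_*$ be the infimum of the times $T$ for which there is a linear control law with overshoot $1$ and $Z(T)=0$. This is the time that a linear controller with full knowledge of the initial state needs to stop the beam without ever exceeding the initial energy. A scheduled damper has the same threshold.

\begin{theorem}\label{passive}
We have $0.07<\pi/(2\omega_1)\le T_*\le3$.
\begin{enumerate}
\item[\rm(i)] For every $T>T_*$ and every $\mu>0$ there is a smooth, positive, $T$-periodic gain $k$ such that all solutions of \eqref{beam} with $u=-k(t)y$ satisfy
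\[
\int_0^1[w_t^2+w_{xx}^2](x,t)\,dx\le e^{-\mu(t-T)}\int_0^1[w_t^2+w_{xx}^2](x,0)\,dx,\qquad t\ge0.
\]
\item[\rm(ii)] For $0<T<T_*$, the infimum of $\|U_k(T)\|$ over all positive gains is positive.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Let $T>T_*$. Some law with overshoot $1$ vanishes at a time less than $T$, and we extend it by zero. Theorem \ref{main} gives a smooth positive $T$-periodic $k$ with $\|U_k(T)\|^2\le e^{-\mu T}$. The energy is nonincreasing, so $\|U_k(t)\|^2\le e^{-\mu T\lfloor t/T\rfloor}$. This proves (i). If the infimum in (ii) were zero, Remark \ref{compact} would give a law with overshoot $1$ and $Z(T)=0$, contradicting $T<T_*$.

For the lower bound on $T_*$, take the unit vector $\Psi=(0,\phi_1)\in\mathcal D$. We have $A\Psi\perp\Psi$ and $\|A\Psi\|=\omega_1$. If $Z$ has overshoot $1$, then by \eqref{test} the function $a(t)=\langle Z(t)\Psi,\Psi\rangle$ satisfies $|a'|\le\omega_1\sqrt{1-a^2}$ and $a(0)=1$. Hence
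\begin{equation}\label{cos}
\|Z(t)\Psi\|\ge\cos\omega_1t\qquad(0\le\omega_1t\le\pi/2).
\end{equation}

For the upper bound, put $G=G(3/2)$. By \eqref{gram}, $2.4\,I\le G\le7.2\,I$. The law $e^{tA}(I-G(t)/4.8)$ on $[0,3/2]$ has overshoot $1$ and final norm at most $1/2$. Follow it by the classical minimum-norm null control $y=-\Gamma G^{-1}z$, whose law is
\[
e^{tA}(I-G(t)G^{-1})=e^{tA}G^{1/2}\big(I-G^{-1/2}G(t)G^{-1/2}\big)G^{-1/2},\qquad0\le t\le3/2.
\]
This has overshoot at most $\sqrt3$ and ends at $0$. Since $\sqrt3/2<1$, the composite law has overshoot $1$, and it vanishes at time $3$. \hfill$\Box$

\medskip
The last result answers the third question.

\begin{theorem}\label{finite}
Let $T>0$ and $\kappa>0$. There is a gain $k$ on $[0,T)$, which is a step function on each compact subinterval, such that
\[
|k|\le\kappa,\qquad\lim_{t\to T}k(t)=0,\qquad\lim_{t\to T}\|U_k(t)\|=0.
\]
The control $u=-ky$ satisfies $\|u\|_{L^2(0,T)}\le C\|z(0)\|$. On the other hand, for every gain on $[0,T)$ that is positive near $T$, some solution does not tend to zero as $t\to T$.
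\end{theorem}

\noindent{\bf Proof.} We concatenate gains on shrinking intervals, as is done for state feedback in \cite{CN}. Let $T_j=2^{-j}T$ for $j\ge1$. By \eqref{gram} we can define a linear control law on $[0,T_j]$ that equals $e^{tA}(I-G(t)G(T_j/2)^{-1})$ for $t\le T_j/2$ and vanishes afterwards. Let $b_j$ be its overshoot. Theorem \ref{main} gives step gains $k_j$ on $[0,T_j]$ with
\[
|k_j|\le\kappa/j,\qquad\sup_t\|U_{k_j}(t)\|\le2b_j,\qquad\|U_{k_j}(T_j)\|\le2^{-j-2}/b_{j+1}.
\]
Let $k$ be the concatenation of $k_1,k_2,\dots$. On the $j$th interval, for $j\ge2$, we have $\|U_k(t)\|\le2^{-j}$. So $U_k$ is bounded on $[0,T)$ and tends to zero in norm. The bound for $u$ follows from \eqref{hidden}.

Now suppose that a gain is positive on $[t_0,T)$, where we may assume that $\omega_1(T-t_0)<\pi/2$. Since $U_k(t_0)$ is invertible, some solution has $z(t_0)=(0,\phi_1)$. By \eqref{cos}, it satisfies $\|z(t)\|\ge\cos(\omega_1(T-t_0))>0$ on $[t_0,T)$. \hfill$\Box$

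\begin{remark}
These are existence results for the exact model \eqref{beam}. The gains are tuned to its high eigenfrequencies. We obtain no bound on how fast they oscillate, and no robustness with respect to delays or modelling errors. In Theorem \ref{passive} the upper and lower bounds of $k$ depend on $\mu$.
\end{remark}

\end{document}
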